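# The Limits of Low-Pass Filtering in Higher Order Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models based on Higher-Order Langevin Dynamics (HOLD) pass the score through a low-pass filter. Sterling, Bugallo and Tirer linked this filter to reduced memorization and left open how far it can be improved by redesigning the forward process. We answer this question under the requirement that the process forget its training sample by a time $T$. The smallest possible fraction of filter energy above frequency $\Omega$ is $\exp(-(c+o(1))\Omega T)$. The constant $c$ is $0.8047\ldots$ for critical damping, $1.3254\ldots$ for HOLD with arbitrary order and parameters, and $\pi$ for arbitrary linear forward processes. Critical damping is thus exponentially suboptimal within HOLD, and HOLD is exponentially suboptimal among linear processes. For the last class we solve the problem exactly at every value of $\Omega T$, in terms of a Coulomb spheroidal wave function. A process that exceeds its limit by a constant factor leaves an exponentially accurate copy of the training sample in the latent variable.

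## 1 Introduction

Diffusion models (Song et al., 2021) can reproduce their training data (Carlini et al., 2023), and one proposed remedy is to change the forward process. Critically damped Langevin diffusion (Dockhorn et al., 2022) and its higher-order versions (Shi and Liu, 2024; Sterling et al., 2025) attach a chain of auxiliary variables to the data and inject noise at the far end. Sterling, Bugallo and Tirer (2026) showed that the score then reaches the data variable through a low-pass filter, and observed less memorization at higher orders. They argued that critical damping gives the sharpest cutoff, and proposed optimizing the forward process as a filter.

This optimization needs a constraint, since slowing a process down suppresses any given frequency as much as one likes. The natural constraint is that the forward process must erase the data by its final time. We show that the signal remaining at that time equals the tail energy of a causal impulse response with the same magnitude spectrum as the filter. Filtering and forgetting therefore obey an uncertainty principle.

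Several classical results are close to this problem. A causal filter cannot be band-limited (Paley and Wiener, 1934). Bode's gain–phase relation (Bode, 1945) converts attenuation into delay, and already predicts the constant $\pi$ below. Slepian and Pollak (1961) and Landau and Pollak (1961) solved the time–frequency concentration problem without causality, and we adapt their method of a commuting differential operator. The constant $1.5088\ldots$ behind our HOLD bound was found by Eremenko and Yuditskii (2008) as the maximal upper density of zeros in a class of entire functions. The weight in our Lemma 2 comes from their extremal function by inversion. To our knowledge, neither the sharp bound for HOLD filters nor the exact causal solution has appeared before.

In this paper, we determine the best attenuation for three nested classes, allowing every model order in each. With $X=\Omega T$, the results are as follows.

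| Forward processes | Largest $\log(1/\text{energy fraction above }\Omega)$ | Achieved by |
|---|---|---|
| Critically damped HOLD | $(0.8047\ldots)X+o(X)$ | order about $0.50X$ |
| All HOLD | $(1.3254\ldots)X+O(X^{1/3})$ | a Chebyshev-type chain of order about $0.55X$ |
| All linear processes | exact formula, equal to $\pi X+O(X^{1/3})$ | approximations of a Coulomb spheroidal response |

Measured in decibels, retuning HOLD gains a factor of $1.65$ over critical damping. Leaving the chain structure gains a factor of $3.90$. Neither factor can be increased.

## 2 Background

### 2.1 Linear forward processes and HOLD

A *linear forward process* of order $n$ acts on each of the $h$ data coordinates by

$$du_t=Fu_t\,dt+B\,dw_t,\qquad F+F^\top+BB^\top=0,$$

where $F\in\mathbb R^{n\times n}$ has all eigenvalues in $\operatorname{Re}s<0$ and $B$ has any number of columns. These are the time-homogeneous linear diffusions that converge to $\mathcal N(0,I)$; see Singhal et al. (2023) for their use in generative modeling. The first entry of $u_0$ is the data $x_0$. The others are independent $\mathcal N(0,\alpha)$ variables, with $0<\alpha\le1$.

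HOLD is the case

$$F=\sum_{j=1}^{n-1}\gamma_j(E_{j,j+1}-E_{j+1,j})-\xi E_{n,n},\qquad B=\sqrt{2\xi}\,e_n,$$

where $\gamma_j,\xi>0$ and $E_{i,j}=e_ie_j^\top$. It is *critically damped* if $P(s)=\det(sI-F)$ equals $(s+a)^n$ for some $a>0$.

In the probability flow equation $\dot u=Fu-\frac12BB^\top\nabla\log p_t(u)$, the input $-\frac12B^\top\nabla\log p_t$ reaches the data variable through the transfer function

$$H(s)=e_1^\top(sI-F)^{-1}B.$$

For HOLD, $H=\sqrt{2\xi}\,\gamma_1\cdots\gamma_{n-1}/P$. Up to a constant factor, this is the filter of Sterling et al. (2026).

### 2.2 Leakage and retention

Define the *leakage* above $\Omega$ and the *retention* at time $T$ by

$$\delta(\Omega)=\frac1{2\pi}\int_{|\omega|>\Omega}|H(i\omega)|^2\,d\omega,\qquad \eta(T)=|e^{FT}e_1|^2 .$$

The total filter energy is always one (Lemma 1), so $\delta$ is the fraction of energy in the stopband.

Retention is the analogue of the usual terminal coefficient $\bar\alpha_T$. Given $x_0$, the latent $u_T$ has mean $mx_0$, where $m=e^{FT}e_1$, and covariance

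$$\Sigma=I-e^{FT}e^{F^\top T}+\alpha e^{FT}(I-e_1e_1^\top)e^{F^\top T}.$$

Since $e^{FT}$ is a contraction,

$$\alpha(I-mm^\top)\preceq\Sigma\preceq I-mm^\top. \tag{1}$$

The effective signal-to-noise ratio $m^\top\Sigma^{-1}m$ (Chen et al., 2025) therefore lies between $\eta/(1-\eta)$ and $\eta/(\alpha(1-\eta))$.

Fix a tolerance $\eta_0\in(0,1)$. For a class $\mathcal C$ of processes, let

$$A_{\mathcal C}(X)=\sup\{\log(1/\delta(\Omega)):\ \text{the process is in }\mathcal C\text{ and }\eta(T)\le\eta_0\},\qquad X=\Omega T.$$

Our three classes are invariant under changes of the time unit, so this depends on $\Omega$ and $T$ only through $X$. The customary choice $\gamma_1=1$ merely fixes that unit. Asymptotic statements refer to $X\to\infty$, with constants that may depend on $\eta_0$.

## 3 Theoretical Analysis

We first translate the problem into one about causal signals, and then treat the three classes in turn.

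### 3.1 One response governs both filtering and forgetting

Call $g(t)=B^\top e^{Ft}e_1$, $t\ge0$, the *response* of the process. A hat denotes the Laplace transform.

**Lemma 1.**

(a) *Every linear process has $\|g\|_{L^2(0,\infty)}=1$ and $|\hat g(i\omega)|=|H(i\omega)|$, and*

$$\eta(T)=\int_T^\infty|g|^2\,dt,\qquad \delta(\Omega)=\frac1{2\pi}\int_{|\omega|>\Omega}|\hat g(i\omega)|^2\,d\omega. \tag{2}$$

(b) *Up to sign, the HOLD responses are exactly the unit-norm $g$ with $\hat g\propto1/P$, where $P$ is a nonconstant real polynomial with all zeros in $\operatorname{Re}s<0$.*

(c) *Every real unit vector of $L^2(0,\infty)$ is a limit of responses of linear processes. Each approximating process can be taken to be critically damped HOLD written in another orthonormal basis.*

The proof is in Appendix A.1. We use (2) to define $\eta$ and $\delta$ for every unit vector of $L^2(0,\infty)$. The lemma identifies the difference between the classes: HOLD filters have only poles, whereas general filters may also have zeros.

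### 3.2 Critical damping is not the best HOLD filter

We begin with the baseline.

**Proposition 1.** *For critically damped HOLD, $A_{\rm crit}(X)=c_{\rm crit}X+o(X)$, where*

$$c_{\rm crit}=\max_{x>0}\frac{\log(1+x^2)}{x}=0.8047\ldots$$

The proof is in Appendix A.2. To bound all HOLD filters at once, we need an inequality for polynomials that does not involve their degree. Let $y_*>0$ solve $y_*\tanh y_*=1$, and put

$$S=\sinh y_*=1.50887\ldots,\qquad K=\cosh y_*=Sy_*=1.81017\ldots,$$

$$\nu(y)=\frac1{\pi y^2}\left(1-\frac{\sqrt{1-K^2y^2}}{1-y^2}\right)\ \text{ for }|y|<\frac1K,\qquad \nu(y)=\frac1{\pi y^2}\ \text{ otherwise.}$$

**Lemma 2.** *The function $\nu/S$ is a probability density on $\mathbb R$. If $1/w$ is a positive even polynomial, then*

$$\frac1S\int_{\mathbb R}\nu(y)\log w(y)\,dy\le\log w(1).$$

The proof is in Appendix A.3. The lemma says that a filter without zeros cannot be very small at frequency one unless it is small on average. The weight $1/(\pi y^2)$ is the one that measures delay in Bode's relation.

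**Theorem 1.** *Every HOLD process, of any order and with any parameters, satisfies*

$$1-\eta(T)\le 2\,e^{2\varepsilon(1+\varepsilon^2)\Omega T}\,\delta(\Omega)^{S\varepsilon/(1+20\varepsilon^2)}\qquad\text{for all }0<\varepsilon\le\tfrac1{20}. \tag{3}$$

*Moreover,*

$$A_{\rm HOLD}(X)=\frac2S X+O(X^{1/3}),\qquad \frac2S=1.3254\ldots$$

The proof is in Appendix A.4. In time units where $\Omega=2K$, the matching design has characteristic polynomial $(s+\rho)Q_m(s)$. Here $Q_m$ belongs to the uniform chain $\gamma_1=\dots=\gamma_{m-1}=\xi=1$, with $m\approx X/K$ and $\rho\asymp m^{-1/3}$. The HOLD parameters of the product are read off from the continued fraction in Appendix A.1.

The uniform chain acts as a delay line with a matched termination. Each stage delays slow signals by $1/2$ and multiplies the energy at frequency $2\cosh y$ by about $e^{-2y}$. This gives attenuation $2y/\cosh y$ per unit of $X$, with maximum $2/S$. Inequality (3) shows that no nonuniform or resonant chain has a better rate.

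### 3.3 The best linear forward process can be found exactly

For $\kappa>0$, let $\psi_\kappa$ be the positive bounded ground state of

$$-\big((1-x^2)\psi'\big)'+\left(\tfrac12Xx-\kappa\right)^2\psi=E\psi,\qquad -1<x<1, \tag{4}$$

and set $\mu_\kappa=\psi_\kappa(1)/\psi_\kappa(-1)$. Equation (4) is the angular Coulomb spheroidal equation (Komarov et al., 1976). At $\kappa=0$ it is the prolate equation of Slepian and Pollak.

**Theorem 2.** *Every linear forward process satisfies*

$$1-\eta(T)\le\mu_\kappa^2\left[\delta(\Omega)+e^{-2\pi\kappa}(1-\delta(\Omega))\right]\qquad\text{for all }\kappa>0. \tag{5}$$

*For every $X>0$ and $\eta_0\in(0,1)$,*

$$e^{-A_{\rm lin}(X)}=\max_{\kappa>0}\frac{(1-\eta_0)e^{2\pi\kappa}\mu_\kappa^{-2}-1}{e^{2\pi\kappa}-1}. \tag{6}$$

*Among unit vectors of $L^2(0,\infty)$, this leakage is attained, for some maximizing $\kappa$, by*

$$\hat g_\kappa(s)\propto e^{2\kappa\arctan(\Omega/s)}\int_0^T\psi_\kappa(1-2t/T)\,e^{-st}\,dt. \tag{7}$$

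The proof is in Appendix A.5. It reduces the problem to the norm of a Volterra operator which, after time reflection, commutes with the operator in (4).

**Corollary 1.** *$A_{\rm lin}(X)=\pi X+O(X^{1/3})$.*

The proof is in Appendix A.6. By Lemma 1(c), the optimum can be approached with the existing critically damped matrices and their closed-form exponentials. One inserts the data along a different unit vector, determined by the Laguerre expansion of $g_\kappa$.

### 3.4 A sharper filter leaves the training sample in the latent

Sterling et al. (2026) call a sample memorized if the ratio of its distances to the nearest and second nearest training points is below $0.333$. Beyond the limits above, a linear readout of the latent meets this criterion.

**Proposition 2.** *For each $\beta>0$ there is $b>0$ with the following property. Suppose that $\log(1/\delta(\Omega))\ge(1+\beta)c\,X$, where $c=2/S$ for a HOLD process and $c=\pi$ for a general one. If $e^{bX}\ge4$, then*

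$$\tilde x:=\frac{(m^\top\otimes I_h)u_T}{\eta(T)}\sim\mathcal N(x_0,\sigma^2I_h)\ \text{ given }x_0,\qquad\sigma^2\le4e^{-bX}.$$

*If the training points are at mutual distance at least $d$, then $\tilde x$ is memorized with probability at least $1-100he^{-bX}/d^2$. For a fixed training set, the total variation distance between the law of $u_T$ and the sampling prior $\mathcal N(0,I)$ tends to one as $X\to\infty$.*

The proof is in Appendix A.7. In particular, approaching the ideal low-pass filter at a fixed horizon gives a forward process that loses almost none of the data.

## 4 Conclusion

The low-pass effect of HOLD can be strengthened, but the attenuation grows only linearly with the time allowed for forgetting. We found the optimal rate for critical damping, for all HOLD chains and for all linear processes, together with the exact trade-off in the last case.

These results concern the forward process. They do not show that a trained network memorizes less under a better filter, and we ran no experiments. The constructions offer a way to test that hypothesis, since they change the attenuation at a fixed retention tolerance. Inequalities (3) and (5) hold at every order, but sharpness within HOLD is asymptotic. We have not bounded the order needed to approximate (7).

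## References

- H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.
- N. Carlini et al. Extracting training data from diffusion models. *USENIX Security*, 2023.
- T. Chen, H. Zheng, D. Berthelot, J. Gu, J. Susskind and S. Zhai. TADA: Improved diffusion sampling with training-free augmented dynamics. arXiv:2506.21757, 2025.
- T. Dockhorn, A. Vahdat and K. Kreis. Score-based generative modeling with critically-damped Langevin diffusion. *ICLR*, 2022.
- A. Eremenko and P. Yuditskii. An extremal problem for a class of entire functions of exponential type. arXiv:0807.2054, 2008.
- I. V. Komarov, L. I. Ponomarev and S. Yu. Slavyanov. *Spheroidal and Coulomb Spheroidal Functions*. Nauka, 1976.
- H. J. Landau and H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty II. *Bell System Technical Journal* 40, 1961.
- R. Paley and N. Wiener. *Fourier Transforms in the Complex Domain*. AMS, 1934.
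- Z. Shi and R. Liu. Generative modelling with high-order Langevin dynamics. arXiv preprint, 2024.
- R. Singhal, M. Goldstein and R. Ranganath. Where to diffuse, how to diffuse, and how to get back. *ICLR*, 2023.
- D. Slepian and H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty I. *Bell System Technical Journal* 40, 1961.
- Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- B. Sterling, M. F. Bugallo and T. Tirer. Reducing diffusion model memorization with higher order Langevin dynamics. arXiv:2605.19170, 2026.
- B. Sterling, C. Gueli, Y. El-Laham and M. F. Bugallo. Critically-damped higher-order Langevin dynamics for generative modeling. arXiv:2506.21741, 2025.
- H. S. Wall. Polynomials whose zeros have negative real parts. *American Mathematical Monthly* 52, 1945.

## A Technical Proofs

### A.1 Proof of Lemma 1

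(a) For every vector $v$,

$$\frac d{dt}|e^{Ft}v|^2=-|B^\top e^{Ft}v|^2. \tag{8}$$

Integrating with $v=e_1$ gives $\|g\|=1$ and the formula for $\eta$. The resolvent $Z=(i\omega I-F)^{-1}$ satisfies $Z^{-1}+(Z^*)^{-1}=BB^\top$. Hence $ZBB^\top Z^*=Z+Z^*=Z^*BB^\top Z$. The $(1,1)$ entries give $|H|^2=|\hat g|^2$.

(b) For HOLD, the cofactor formula gives $\hat g=(-1)^{n-1}H\propto1/P$. Expanding the determinant gives $P=d_n+\xi d_{n-1}$, where $d_0=1$, $d_1=s$ and $d_{j+1}=sd_j+\gamma_j^2d_{j-1}$.

Write a monic real polynomial of degree $n$ as $P_0+P_1$, where $P_0$ contains the terms whose degree has the parity of $n$. Wall (1945) proved that all its zeros lie in $\operatorname{Re}s<0$ if and only if

$$\frac{P_1}{P_0}=\cfrac{\xi}{s+\cfrac{\gamma_{n-1}^2}{s+\cdots+\cfrac{\gamma_1^2}{s}}}$$

for some positive $\xi,\gamma_j$. The right side is $\xi d_{n-1}/d_n$ in lowest terms, which proves (b).

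(c) Take the HOLD pair $(F,B)$ with $P=(s+1)^n$. By (8), the map $v\mapsto B^\top e^{Ft}v$ is an isometry from $\mathbb R^n$ into $\{p(t)e^{-t}:\deg p<n\}$. It is onto because the dimensions agree. The union of these spaces is dense, by completeness of the Laguerre functions. For a unit vector $v$, choose an orthogonal $O$ with $Oe_1=v$. The process $(O^\top FO,O^\top B)$ has response $B^\top e^{Ft}v$. ∎

### A.2 Proof of Proposition 1

If $P=(s+a)^n$, then $g^2$ is the Gamma density with shape $2n-1$ and rate $2a$. With $x=\Omega/a$,

$$\delta=\frac2{Z_n}\int_x^\infty(1+v^2)^{-n}dv,\qquad Z_n=\int_{\mathbb R}(1+v^2)^{-n}dv.$$

The bounds $1+nv^2\le(1+v^2)^n\le e^{nv^2}$ give $\sqrt{\pi/n}\le Z_n\le\pi/\sqrt n$.

For the lower bound on $A_{\rm crit}$, take $x=1.980\ldots$, the maximizer defining $c_{\rm crit}$, and $n=\lfloor aT-C\sqrt{aT}\rfloor$. Chebyshev's inequality gives $\eta(T)\le\eta_0$ for large $C$. Also $\delta\le\sqrt{\pi n}\,(1+x^2)^{1-n}$. Since $aT=X/x$, we get $\log(1/\delta)\ge c_{\rm crit}X-O(\sqrt X)$.

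Conversely, suppose $\eta(T)\le\eta_0$. The $(1-\eta_0)$-quantile of the Gamma law with shape $2n-1$ and rate one is positive, and equals $2n+O(\sqrt n)$. Thus $aT\ge n/(1+Cn^{-1/2})$ for all $n$. Integrating only over $[x,y]$, where $y=x+n^{-1/2}$, gives

$$\log(1/\delta)\le1+n\log(1+y^2),\qquad y\le\frac Xn(1+Cn^{-1/2})+n^{-1/2}.$$

There are three ranges for the term $n\log(1+y^2)$.

- If $n\le X^{1/2}$, it is $O(X^{1/2}\log X)$.
- If $X^{1/2}<n\le X^{3/2}$, it is at most $c_{\rm crit}ny\le c_{\rm crit}X+O(X^{3/4})$.
- If $n>X^{3/2}$, it is at most $ny^2=O(X^{1/2})$. ∎

### A.3 Proof of Lemma 2

Since $K^2>2$, we have $\sqrt{1-K^2y^2}\le1-y^2$ for $|y|\le1/K$. Thus $\nu\ge0$. It is continuous, with a removable singularity at zero, and is $O((1+y^2)^{-1})$.

On the upper half-plane define

$$\varphi(\zeta)=\frac1{\zeta^2}\left(\frac{\sqrt{K^2\zeta^2-1}}{1-\zeta^2}-i\right),$$

with the square root asymptotic to $K\zeta$. On $(-1/K,1/K)$ this root has boundary value $i\sqrt{1-K^2y^2}$. Hence $\varphi$ is regular at $0$. Its poles at $\pm1$ both have residue $-S/2$.

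It follows that $\varphi(\zeta)+S\zeta/(\zeta^2-1)$ is continuous up to $\mathbb R$, has imaginary part $-\pi\nu$ there, and equals $S/\zeta+O(\zeta^{-2})$ at infinity. The Poisson representation of its imaginary part gives

$$\varphi(\zeta)+\frac{S\zeta}{\zeta^2-1}=\int\frac{\nu(y)}{\zeta-y}\,dy,\qquad\text{and so}\qquad\int\nu=S.$$

Consider

$$D(\zeta)=\int\nu(y)\log|\zeta-y|\,dy-\frac S2\log|\zeta^2-1|.$$

This function is even, invariant under conjugation, and continuous except at $\pm1$, where it tends to $+\infty$. In the upper half-plane it is the real part of a primitive of $\varphi$. It tends to zero at infinity, because $\int\nu=S$ and $\nu=O((1+y^2)^{-1})$.

We claim that $D(0)=0$. With $q(t)=\sqrt{1+K^2t^2}$,

$$\frac d{dt}D(it)=\frac1{t^2}\left(\frac q{1+t^2}-1\right)=\frac d{dt}\left[S\operatorname{artanh}\frac{St}q-\frac{q-1}t\right].$$

The bracket tends to $0$ as $t\to0$ and to $Sy_*-K=0$ as $t\to\infty$. This proves the claim.

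On the real axis, $D'=\operatorname{Re}\varphi$. This is zero on $(0,1/K)$, positive on $(1/K,1)$ and negative on $(1,\infty)$. Since $D(0)=D(\infty)=0$, we have $D\ge0$ on $\mathbb R$. The minimum principle gives $D\ge0$ on $\mathbb C$.

Now sum this inequality over the zeros of $1/w$. The leading coefficient contributes equally to both sides, so

$$\int\nu\log(1/w)\ge\frac S2\big(\log(1/w(1))+\log(1/w(-1))\big)=S\log(1/w(1)).\qquad∎$$

### A.4 Proof of Theorem 1

#### A.4.1 The inequality

Write $\delta=\delta(\Omega)$ and $w(y)=|H(iy)|^2/(2\pi)$. Then $w$ is an even probability density and $1/w$ is a polynomial. Some $a\in[\Omega,(1+\varepsilon^2)\Omega]$ satisfies $w(a)\le\delta/(2\varepsilon^2\Omega)$. Change the time unit so that $a$ becomes one. In the new units,

$$w(1)\le\delta/\varepsilon^2,\qquad\int_{|y|>1}w\le\delta,\qquad T\le(1+\varepsilon^2)X.$$

Put $w_\varepsilon(x)=|H(\varepsilon+ix)|^2/(2\pi)$ and $r=x^2+\varepsilon^2$. As $w$ is even, we may symmetrize the Poisson formula for $\log|H|$ in $y$:

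$$\log w_\varepsilon(x)=\int\Pi_x(y)\log w(y)\,dy,\qquad\Pi_x(y)=\frac\varepsilon\pi\,\frac{r+y^2}{(r-y^2)^2+4\varepsilon^2y^2}. \tag{9}$$

The kernel integrates to one in each of $x$ and $y$. Let $\theta=S\varepsilon/(1+20\varepsilon^2)$. We will split off from $\Pi_x$ a part of mass $\theta$ over which $\log w$ has a small average.

*Case 1: $r\le0.64$.* We claim that $\Pi_x\ge\theta\nu/S$. Put $v=y^2$. Since $v/(r+v)\le1$, it suffices to show that

$$\pi\nu(y)\left[\frac{(r-v)^2}{r+v}+4\varepsilon^2\right]\le1+20\varepsilon^2. \tag{10}$$

If $v\ge16/75$, then $r\le3v$, so $(r-v)^2/(r+v)\le v$. Together with $\pi\nu\le1/v$, this gives (10).

For $0\le v\le16/75$ we use

$$\sqrt{1-K^2v}\ge(1-v)(1-\tfrac32v).$$

The left side is concave and the right side is convex, so it suffices to check the endpoints. Equality holds at $0$. At $16/75$ the left side exceeds $0.548$ and the right side is below $0.535$. Thus $\pi\nu\le3/2$ on this range. Also $(r-v)^2/(r+v)\le\max(r,v)\le0.64$, so (10) holds again.

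Apply Lemma 2 to the part $\theta\nu/S$ in (9). Apply Jensen's inequality to the remainder, which has mass $1-\theta$ and is at most $\Pi_x$. This gives

$$w_\varepsilon(x)\le w(1)^\theta\,b(x)^{1-\theta},\qquad b(x)=\frac1{1-\theta}\int\Pi_xw .$$

*Case 2: $r>0.64$.* The mass of $\Pi_x$ on $\{|y|>1\}$ is the harmonic measure

$$\frac1\pi\arg(1-r+2i\varepsilon)\ge\frac1\pi\arctan\frac{50\varepsilon}9\ge1.7\varepsilon\ge\theta.$$

Split off the multiple of $\Pi_x\mathbf 1_{|y|>1}$ with mass $\theta$, and apply Jensen's inequality to both parts:

$$w_\varepsilon(x)\le\left(\frac1\theta\int_{|y|>1}\Pi_xw\right)^\theta b(x)^{1-\theta}.$$

In both cases $w_\varepsilon\le\ell^\theta b^{1-\theta}$, where

$$\ell(x)=w(1)\mathbf 1_{|x|\le1}+\frac1\theta\int_{|y|>1}\Pi_xw,\qquad\int\ell\le\frac{3\delta}{\varepsilon^2}.$$

Hölder's inequality now yields

$$\int w_\varepsilon\le\left(\frac{3\delta}{\varepsilon^2}\right)^\theta(1-\theta)^{-(1-\theta)}\le\delta^\theta e^{S\varepsilon(1+\log(3/\varepsilon^2))}\le2\delta^\theta.$$

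In the last step, the exponent increases on $(0,1/20]$ and is below $0.62$ at the endpoint. By Plancherel's theorem,

$$1-\eta(T)\le e^{2\varepsilon T}\int_0^\infty e^{-2\varepsilon t}g^2\,dt=e^{2\varepsilon T}\int w_\varepsilon .$$

This proves (3). Taking $\varepsilon=X^{-1/3}$ gives $A_{\rm HOLD}(X)\le2X/S+O(X^{1/3})$.

#### A.4.2 The construction

**Lemma 3.** *Let $R$ be analytic and bounded by $2$ in $\operatorname{Re}s>0$, and real on the positive axis. Suppose that $\tau\ge1$ and that, for almost every $\omega$,*

$$|e^{i\tau\omega}R(i\omega)-1|\le C_0(|\omega|+\tau|\omega|^3).$$

*Then for some $\rho\asymp\tau^{-1/3}$, the unit vector $g$ with $\hat g\propto R/(s+\rho)$ satisfies*

$$\eta(\tau+C\tau^{1/3})\le\eta_0,\qquad\delta(\Omega)\le2\sup_{|\omega|>\Omega}|R(i\omega)|^2 .$$

*The constants depend only on $C_0$ and $\eta_0$.*

*Proof.* Let $p(t)=\sqrt{2\rho}\,e^{-\rho t}\mathbf 1_{t>0}$ and $\hat G=R\hat p$. By Plancherel's theorem,

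$$\|G-p(\cdot-\tau)\|^2\le\frac\rho\pi\int\frac{\min\{3,\,C_0(|\omega|+\tau|\omega|^3)\}^2}{\omega^2}\,d\omega\le C_1\rho\tau^{1/3},$$

where we split the integral at $|\omega|=\tau^{-1/3}$. Choose $\rho$ so that the last expression is $\eta_0/16$. Then $\|G\|\ge3/4$. Beyond time $\tau+\rho^{-1}\log(4/\sqrt{\eta_0})$, the norm of $G$ is at most $\sqrt{\eta_0}/2$. Both claims follow for $g=G/\|G\|$. ∎

The characteristic polynomials of the uniform chain satisfy $Q_0=1$, $Q_1=s+1$ and $Q_{m+1}=sQ_m+Q_{m-1}$. Their zeros lie in $\operatorname{Re}s<0$ by Wall's theorem. In terms of the Chebyshev polynomials of the second kind,

$$Q_m(2ix)=i^mU_m(x)+i^{m-1}U_{m-1}(x),\qquad|Q_m(2ix)|^2=U_m^2+U_{m-1}^2 .$$

The identity $U_m^2+U_{m-1}^2-2xU_mU_{m-1}=1$ gives $|Q_m(2ix)|^2\ge1/2$ for $|x|\le1$. For $|x|=\cosh y$ with $y>0$,

$$|Q_m(2ix)|\ge\frac{\sinh((m+1)y)}{\sinh y}\ge e^{my}. \tag{11}$$

Hence $R=1/Q_m$ is bounded by $\sqrt2$ on the imaginary axis, and therefore in the right half-plane.

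Solving the recurrence at $\omega=2\sin\phi$ gives

$$Q_m(i\omega)=\frac{e^{i(m+1/2)\phi}\cos(\phi/2)-i(-1)^me^{-i(m+1/2)\phi}\sin(\phi/2)}{\cos\phi}.$$

For $|\omega|\le1$ we have $\phi=\omega/2+O(|\omega|^3)$, so

$$|e^{-im\omega/2}Q_m(i\omega)-1|=O(|\omega|+m|\omega|^3).$$

Together with the bound on $R$, this verifies the hypothesis of Lemma 3 for $m\ge2$, with $\tau=m/2$ and an absolute constant $C_0$.

By Lemma 1(b), the resulting $g$ is, up to sign, a HOLD response of order $m+1$. Take $\Omega=2K$ and the largest $m$ with $\Omega(\tau+C\tau^{1/3})\le X$. Then $m=X/K-O(X^{1/3})$ and $\eta(T)\le\eta_0$. By (11),

$$\log(1/\delta)\ge2my_*-\log2=\frac2SX-O(X^{1/3}).\qquad∎$$

### A.5 Proof of Theorem 2

**Step 1: reduction to an operator norm.** Let $\Phi(s)=\exp(2\kappa\arctan(\Omega/s))$. For $\operatorname{Re}s>0$, the real part of $\arctan(\Omega/s)$ is half the angle subtended at $s$ by $[-i\Omega,i\Omega]$. Thus $\Phi$ and $1/\Phi$ are bounded and analytic there, and

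$$|\Phi(i\omega)|^2=e^{2\pi\kappa}\ \text{ for }|\omega|<\Omega,\qquad|\Phi(i\omega)|^2=1\ \text{ for }|\omega|>\Omega.$$

Multiplication by $\Phi$ is therefore an invertible operator on $L^2(0,\infty)$. Expanding $\Phi$ at infinity shows that it acts as $f\mapsto f+k*f$. The kernel is $k(t)=\Omega k_1(\Omega t)$, where $k_1$ is a real entire function of exponential type depending only on $\kappa$, and $k_1(0)=2\kappa$. Let $W$ be the corresponding operator on $L^2(0,T)$.

For a unit vector $g$, define $f$ by $\hat f=\hat g/\Phi$. Then $\|f\|^2=\delta+e^{-2\pi\kappa}(1-\delta)$, and $g=Wf$ on $[0,T]$. Hence

$$1-\eta\le\|W\|^2\left[\delta+e^{-2\pi\kappa}(1-\delta)\right]. \tag{12}$$

For vector-valued $g$, apply the same estimate to each component and sum. Equality holds when $f$ is supported in $[0,T]$ and attains the norm of $W$. Steps 2–4 show that $\|W\|=\mu_\kappa$.

**Step 2: a commuting differential operator.** Put $c=X/2$. In the variable $t=T(1+x)/2$, the operator in (4) is

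$$L_\kappa=-\partial_t\,t(T-t)\,\partial_t+(\Omega t-c-\kappa)^2.$$

Write $\partial=d/ds$ and $q=s^2+\Omega^2$. The Laplace transform takes $L_\kappa$ to

$$\hat L_\kappa=(\partial+T)\,q\,\partial+2\kappa\Omega\,\partial+Ts+(c+\kappa)^2.$$

No boundary terms occur, since $t(T-t)$ vanishes at zero.

As $\Phi'/\Phi=-2\kappa\Omega/q$, conjugation by $\Phi$ replaces $\partial$ with $\partial-2\kappa\Omega/q$. Expanding gives

$$\Phi^{-1}\hat L_\kappa\Phi=(\partial+T)\,q\,\partial-2\kappa\Omega\,\partial+Ts+(c+\kappa)^2-2\kappa\Omega T=\hat L_{-\kappa}.$$

Thus $L_\kappa W=WL_{-\kappa}$ on polynomials. The identity extends to $C^2[0,T]$ by density, because $W$ is bounded on that space.

Let $Jf(t)=f(T-t)$. Then $L_{-\kappa}J=JL_\kappa$, so $L_\kappa$ commutes with $\mathcal K=WJ$, where

$$(\mathcal Ku)(t)=u(T-t)+\int_{T-t}^Tk(t+t'-T)\,u(t')\,dt'. \tag{13}$$

This operator is self-adjoint, $\|\mathcal K\|=\|W\|$, and $\mathcal K^2-I$ is compact.

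The operator $L_\kappa$ is the Legendre operator plus a polynomial potential, so the following standard Sturm–Liouville facts apply. Its bounded eigenfunctions $u_0,u_1,\ldots$ form an orthonormal basis, its eigenvalues are simple, and $u_0>0$. Each $u_j$ is analytic on $[0,T]$, is nonzero at both endpoints, and depends continuously in $L^2$ on $\Omega$ and $\kappa$.

Commutation and simplicity give $\mathcal Ku_j=\lambda_ju_j$ for real numbers $\lambda_j$. Evaluating (13) at zero gives $\lambda_j=u_j(T)/u_j(0)$. In particular $\lambda_0=\mu_\kappa$.

**Step 3: exactly one index attains the norm.** Since $k(0)>0$, testing $W$ on the indicator of a short interval ending at $T$ shows that $\|W\|>1$. Since $\lambda_j^2\to1$, some $|\lambda_j|$ equals $\|W\|$.

Differentiating (13) gives, for smooth $u$,

$$(\mathcal Ku)'=-\mathcal Ku'+u(T)\,k. \tag{14}$$

Suppose that $\lambda_i=-\lambda_j$. Take $u=u_i$ in (14) and pair with $u_j$. This gives $u_i(T)\langle k,u_j\rangle=0$, so $\langle k,u_j\rangle=0$. Equation (13) at the two endpoints now reads $\lambda_ju_j(0)=u_j(T)$ and $\lambda_ju_j(T)=u_j(0)$. Hence $\lambda_j^2=1$.

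Suppose instead that $\lambda_i=\lambda_j=\lambda$ with $i\ne j$. Some nonzero combination $u$ of $u_i$ and $u_j$ vanishes at $T$. Then $u'\ne0$, and (14) gives $\mathcal Ku'=-\lambda u'$. So $-\lambda$ is one of the $\lambda_l$, and the previous case gives $\lambda^2=1$.

As $\|W\|>1$, the maximizing index is unique.

**Step 4: that index is zero.** Fix $\kappa$ and $T$, and vary $\Omega\in(0,\infty)$. The operator $\mathcal K^2$ is norm-continuous, its top eigenvalue is simple and isolated, and each $\lambda_j$ is continuous. The maximizing index is therefore locally constant, and hence constant.

For small $\Omega$ we have $k>0$ on $[0,T]$, so $\mathcal K$ preserves positivity. Then, for every $j$,

$$|\lambda_j|\,\langle|u_j|,u_0\rangle\le\langle\mathcal K|u_j|,u_0\rangle=\lambda_0\langle|u_j|,u_0\rangle.$$

The index is thus zero, and $\|W\|=\mu_\kappa$. This proves (5). Equality holds in (12) for $f=Ju_0$ extended by zero, which gives the function $g_\kappa$ in (7).

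**Step 5: an explicit bound.** On the line $\operatorname{Re}s=\varepsilon\Omega$, the subtended angle in Step 1 is largest at the real point. Plancherel's theorem on that line gives

$$\|W\|\le\exp\big(\varepsilon X+2\kappa(\pi/2-\arctan\varepsilon)\big).$$

Every unit vector of $L^2(0,\infty)$ has $0<\delta<1$, since its Fourier transform cannot vanish on an interval. Choosing $e^{-2\pi\kappa}=\delta$ in (12) gives a form of the classical two-constants estimate:

$$1-\eta\le2e^{2\varepsilon X}\delta^{(2/\pi)\arctan\varepsilon}\qquad\text{for all }\varepsilon>0. \tag{15}$$

**Step 6: every retention level occurs.** With $f=Ju_0$, we have

$$1-\eta(g_\kappa)=\mu_\kappa^2\Big/\left(\frac1{2\pi}\int|\Phi(i\omega)\hat f(i\omega)|^2\,d\omega\right).$$

This is continuous in $\kappa$ and at least $e^{-2\pi\kappa}$. Hence $\eta(g_\kappa)\to0$ as $\kappa\to0$.

For the other limit, let $\kappa>c$, $\psi=\psi_\kappa$ and $V(x)=(cx-\kappa)^2$. Then

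$$(1-x^2)\psi'(x)=\int_{-1}^x(V-E)\psi .$$

The potential $V$ decreases and the integral vanishes at $x=1$, so $\psi'\ge0$. A constant trial function gives $E\le\kappa^2+c^2/3$. On $[-1,-1/2]$ we therefore have $V-E\ge\kappa c/2$, and hence $\psi'\ge\kappa c\,\psi(-1)/4$. It follows that $\mu_\kappa\ge1+\kappa c/8$.

Equality in (12) gives $\delta(g_\kappa)\le\mu_\kappa^{-2}$, which tends to zero as $\kappa\to\infty$. By (15), $\eta(g_\kappa)\to1$.

Consequently some $\kappa$ has $\eta(g_\kappa)=\eta_0$. Rearranging (12) shows that every expression on the right of (6) is a lower bound for $\delta$ whenever $\eta\le\eta_0$. This $g_\kappa$ attains its own bound. So the maximum in (6) exists and is the least leakage among unit vectors.

Finally, that maximum is a finite convex function of $\eta_0\in(0,1)$, and so is continuous. Apply Lemma 1(c) to the extremal function for a tolerance $\eta_0'<\eta_0$, and let $\eta_0'\uparrow\eta_0$. The infimum over linear processes then has the same value. ∎

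### A.6 Proof of Corollary 1

Taking $\varepsilon=X^{-1/3}$ in (15) gives $A_{\rm lin}(X)\le\pi X+O(X^{1/3})$.

For the converse, take $\Omega=1$ and $R(s)=e^{-\tau\arctan s}$, which is bounded by one in the right half-plane. For $|\omega|<1$ we have $R(i\omega)=e^{-i\tau\operatorname{artanh}\omega}$, so Lemma 3 applies with an absolute constant $C_0$. For $|\omega|>1$ we have $|R(i\omega)|^2=e^{-\pi\tau}$.

Choose $\tau$ with $\tau+C\tau^{1/3}=X$. We obtain a unit vector with $\eta(T)\le\eta_0$ and $\log(1/\delta)\ge\pi X-O(X^{1/3})$. By Theorem 2, unit vectors and linear processes have the same optimum. ∎

### A.7 Proof of Proposition 2

Insert the assumed leakage bound into (3) for HOLD, or into (15) in general. In either case,

$$1-\eta\le2\exp\big(-2\varepsilon X(\beta-O_\beta(\varepsilon^2))\big).$$

A small fixed $\varepsilon=\varepsilon(\beta)$ gives $1-\eta\le2e^{-bX}$ with $b>0$. If $e^{bX}\ge4$, then $\eta\ge1/2$.

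Given $x_0$, the readout $\tilde x$ is Gaussian with mean $x_0$. By (1), its variance in each coordinate is

$$\sigma^2=\frac{m^\top\Sigma m}{\eta^2}\le\frac{1-\eta}\eta\le4e^{-bX}.$$

If $|\tilde x-x_0|<d/5$, the distance ratio is below $1/4$. Markov's inequality bounds the probability of the complementary event by $25h\sigma^2/d^2$.

Lastly, consider the event that $\tilde x$ lies within $e^{-bX/4}$ of the training set. Under the forward process, its probability tends to one. Under the sampling prior, $\tilde x\sim\mathcal N(0,\eta^{-1}I_h)$ has density at most $(2\pi)^{-h/2}$, so the probability tends to zero. ∎
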